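# The Value of Adaptive Routing in Network Design Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When capacities and routes are chosen together and capacity has a concave cost, nothing is gained by splitting traffic in fixed proportions. We ask what is gained by routing and scheduling that react to the queues, for Poisson arrivals and independent exponential transmission times. The best fixed design costs at most $(1+\sqrt5)/2$ times the best adaptive design if delay is penalized, and at most twice as much if delay is constrained. Both constants are best possible when path sets may be prescribed, paths may revisit nodes and transmissions may be interrupted. For one commodity that may use all paths, we prove that the mean delay of every policy is at least an absolute constant times a load-dependent effective resistance. Adaptivity is then worth at most a constant factor in the price of delay. With two commodities no such constant exists.

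**Key words:** Network design, concave costs, adaptive routing, queueing networks, effective resistance.

## 1. The Adaptive Network Design Problem

A directed graph with link set $L$ carries several commodities. Commodity $k$ offers traffic $t_k>0$, which must follow paths from a given set $P_k$. A path may return to a node but may not repeat a link. A routing $h\ge0$ and its load $f$ satisfy

$$\sum_{\mu\in P_k}h_\mu=t_k,\qquad f_e=\sum_{\mu\ni e}h_\mu. \tag{1}$$

A *fixed design* consists of a routing and capacities $c$, with $c_e>f_e$ wherever $f_e>0$. Its design cost is $X(c)$, and its performance is measured by Kleinrock's formula

$$G(f,c)=\sum_{e:\,f_e>0}\frac{f_e}{c_e-f_e}. \tag{2}$$

Throughout, $X$ is nonnegative, nondecreasing and concave. The *penalized* problem minimizes $X+\lambda G$. The *constrained* problem minimizes $X$ subject to $G\le q$.

The Concavity Theorem of Ketabi and Salzborn [7] shows that the minimum over $c$ is concave in $f$, so one path per commodity suffices. That argument compares a single path with splitting in fixed proportions. It does not cover the usual reason for keeping a second path, which is to use it while the first is congested.

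The earlier evidence on this question points both ways. Kleinrock [9] found in simulations that fixed routing with well chosen capacities outperformed a simple alternate routing rule. Stidham [14] gave conditions under which one server is the best design for a single station. For given capacities, however, adaptive routing pools links and can reduce delay by a large factor [3, 6]. In systems of parallel servers, even a little flexibility is valuable [1, 15].

We compare the two kinds of design in arbitrary networks, letting each choose its own capacities. The results hold in the Markovian model of Section 2.

- With arbitrary path sets, the worst ratio of fixed to adaptive cost is exactly the golden ratio in the penalized problem, and exactly 2 in the constrained problem. We also find the exact ratios for power law design costs (Theorem 1).
- For one commodity and all paths, an effective resistance bounds the delay of every policy from below, up to an absolute constant (Theorem 2). A single path therefore matches every adaptive design, once the price of delay is discounted by that constant. No discount is needed if all links have the same concave cost (Theorem 3).
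- For two commodities and all paths, adaptivity can reduce delay by a factor proportional to the number of links, at the same budget (Theorem 4).

General lower bounds for controlled queueing networks have been obtained from cuts [6] and from linear programs [2, 10]. The closest relative of Theorem 2 is a theorem of Lyons, Pemantle and Peres [11], which bounds the mean first-passage time with exponential link times from below by effective resistance. That setting corresponds to a lone packet. Theorem 2 includes queueing and holds uniformly up to saturation.

## 2. Store-and-forward networks with adaptive routing

Packets of commodity $k$ arrive in a Poisson stream of rate $t_k$. Each link $e$ has a Poisson clock of rate $c_e$. When the clock rings, the packet assigned to the link, if any, moves from its tail to its head. All these processes are independent, and the network starts empty. We also admit *free links*, which cost nothing and are crossed instantly. They are not counted in $L$.

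A *policy* $\pi$ assigns at most one packet to each link and at most one link to each packet. It may use the whole past, randomize, leave links idle and change assignments at any time. Each packet must follow a permitted path, and leaves on completing it. The pair $(c,\pi)$ is an *adaptive design*, with performance

$$Q(c,\pi)=\limsup_{T\to\infty}\frac1T\int_0^T \mathbb E[\text{number of packets present at time }s]\,ds .$$

For a fixed routing with first-come first-served links, $Q=G$ [5]. Let $V(\lambda)$ be the infimum of $X+\lambda G$ over fixed designs, and $V^*(\lambda)$ the infimum of $X+\lambda Q$ over adaptive designs. Then $V^*\le V$.

We use the scaling argument of [7] in the following form.

LEMMA 1. *Every fixed design $(f,c)$ yields a random fixed design $(f',c')$, with one path per commodity, such that $\mathbb EX(c')\le X(c)$ and always $G(f',c')\le G(f,c)$. For one commodity with traffic $t$,*

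$$\mathbb E\,G(f',c')=\frac1t\sum_{e:\,f_e>0}\frac{f_e^2}{c_e-f_e}. \tag{3}$$

*Proof.* Let commodity $k$ choose path $\mu$ with probability $h_\mu/t_k$. Put $c'_e=c_ef'_e/f_e$ if $f_e>0$, and $c'_e=0$ otherwise. Then $\mathbb Ec'\le c$, and Jensen's inequality applies. Each link still in use keeps its term in (2). For one commodity, this happens with probability $f_e/t$. ∎

THEOREM 1. *Let $0<\alpha\le1$, and suppose that $X(\kappa c)\le\kappa^\alpha X(c)$ for all $c$ and all $\kappa\ge1$. This always holds for $\alpha=1$. For every adaptive design $(c,\pi)$ with finite $Q$, and every $\kappa>1$, some fixed design with one path per commodity satisfies*

$$X\le\kappa^\alpha X(c),\qquad G\le\frac{Q(c,\pi)}{\kappa-1}. \tag{4}$$

*Hence $V\le\varphi_\alpha V^*$, where $\varphi_\alpha>1$ solves $\varphi=(1+1/\varphi)^\alpha$. In the constrained problem, the ratio of the two optima is at most $2^\alpha$. Over all networks and path sets with $X(c)=\sum_e c_e^\alpha$, neither constant can be lowered.*

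In particular, $\varphi_1=(1+\sqrt5)/2$ and $\varphi_{1/2}=1.3247\ldots$. Sharpness is proved in Section 4.1.

*Proof of the upper bounds.* Since $Q$ is finite, there are times $T_j\to\infty$ at which the expected number of packets is bounded. Along a subsequence, the expected number of packets that complete $\mu$ by time $T_j$, divided by $T_j$, converges to some $h_\mu$. These limits form a routing. Let $f$ be its load.

The expected number of transmissions on $e$ is $c_e$ times its expected busy time. Different busy links hold different packets. Therefore

$$f_e\le c_e,\qquad \sum_{e:\,f_e>0}f_e/c_e\le Q .$$

The capacities $f+(\kappa-1)c\le\kappa c$ now satisfy (4), and Lemma 1 gives single paths. Take $\kappa=1+1/\varphi_\alpha$ for the penalized problem and $\kappa=2$ for the constrained problem. ∎

The exchange of extra capacity for control in (4) resembles the bicriteria bound for selfish routing in [12].

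## 3. The Resistance Result

In a heavily loaded network, almost all the design cost pays for the mean load. Only the small margin above it is spent on controlling delay, and the factor $\kappa$ in (4) can far exceed this margin. This section gives a comparison that does not enlarge the design cost.

### 3.1. ASSUMPTIONS

1. There is one commodity, with traffic $t$ from a source to a sink.
2. Every path from the source to the sink is permitted.

For given capacities, define

$$R(c)=\min\ \frac1t\sum_{e:\,f_e>0}\frac{f_e^2}{c_e-f_e}. \tag{5}$$

The minimum is over routings that form a fixed design with $c$, and is infinite if there are none. With $p=f/t$, the quantity $R/t$ is the minimum of $\sum p_e^2/(c_e-tp_e)$ over unit flows. This is Thomson's formula for effective resistance, with spare capacity as conductance. By Little's law, $Q/t$ is the mean delay.

### 3.2. THE RESISTANCE THEOREM

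THEOREM 2. *There is an absolute constant $K$ such that, under assumptions 1 and 2, every adaptive design satisfies*

$$R(c)\le K\,Q(c,\pi).$$

*One may take $K=6\cdot10^5$.*

The first step removes the policy from the problem. Let $d$ assign to each node a *level* in $[0,D]$, with the source at $D$ and the sink at $0$. Suppose that no free link lowers the level. For each link that lowers it, put

$$I_e=\big(d(\text{head of }e),\ d(\text{tail of }e)\big].$$

The *level process* is the following system of particles in $(0,D]$. Each arrival adds a particle at $D$. When link $e$ rings, a highest particle in $I_e$, if there is one, moves to the lower end of $I_e$. Particles that reach $0$ are removed.

LEMMA 2. *If $Q(c,\pi)$ is finite, the level process has a stationary law whose mean number of particles is at most $Q(c,\pi)$. This remains true if the level process is run with capacities larger than $c$.*

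*Proof.* Drive both systems by the same arrivals and clocks, starting empty. For larger capacities, add independent rings that the network ignores. For $y>0$, let $N(y)$ and $M(y)$ count the packets and the particles at levels at least $y$. A packet in transmission is counted at the tail of its link.

If the tail of $e$ has level $\beta$, a ring of $e$ replaces $M(y)$ by

$$\max\{M(y)-1,\ M(\beta+)\},\qquad y\in I_e, \tag{6}$$

and changes no other value. The same ring leaves $N(y)$ at least as large as the corresponding expression in $N$, and does not change $N$ outside $I_e$. Moves along links that do not lower the level cannot decrease $N$. Hence $M\le N$ at all times.

Rule (6) is monotone, so the law of $M$ increases stochastically from the empty state. The mean number of particles is thus nondecreasing, and it is bounded by $Q$. The limit is the required stationary law. ∎

*Proof of the theorem.* Scale time so that $t=1$, delete links of capacity zero, and assume $Q<\infty$.

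We may also assume $R(c)<\infty$. Otherwise, $R(\kappa c)$ takes arbitrarily large finite values as $\kappa>1$ decreases towards the boundary of feasibility. The argument below applies to $\kappa c$ by the last sentence of Lemma 2, and contradicts $Q<\infty$.

*Step 1: choice of levels.* Let $f$ attain (5), and put

$$g_e=\frac{f_e}{c_e-f_e},\qquad \ell_e=g_e^2+2g_e .$$

Then $R=\sum f_eg_e$, and $\ell_e$ is the derivative of the term of link $e$ in (5). Give free links length zero. By optimality, every path carrying flow is a shortest path for $\ell$. Let $D$ be its length, and let $d(v)$ be the distance from $v$ to the sink, truncated at $D$.

The links that lower the level are exactly the links of $L$ with $f_e>0$. We consider only these from now on. They satisfy

$$|I_e|=\ell_e,\qquad c_e=f_e(1+1/g_e),\qquad \sum_{e:\,y\in I_e}f_e=1\quad(0<y\le D). \tag{7}$$

The last identity holds because the intervals along each used path partition $(0,D]$.

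Run the level process in the stationary law of Lemma 2. Let $\nu(U)$ be the mean number of particles in a set $U$, and write $\nu_e=\nu(I_e)$. By (7),

$$\sum_e f_e\nu_e=\nu((0,D])\le Q. \tag{8}$$

Call $e$ *short* if $g_e\le700$, and *long* otherwise. Split $R=R_s+R_l$ accordingly.

*Step 2: balance at a level.* A particle *passes* $y$ when it moves from a level at least $y$ to a level below $y$. For $y\in I_e$, let $\rho_e(y)$ be the probability that $I_e\cap[y,D]$ contains a particle. Then $\rho_e(y)\le\nu_e$, and link $e$ produces passes of $y$ at rate $c_e\rho_e(y)$. Summing over links with $y\in I_e$, define

$$a(y)=\sum_{\rm short}c_e\rho_e(y),\qquad b(y)=\sum_{\rm long}c_e(1-\rho_e(y)),\qquad u=a+b .$$

By stationarity, the total rate of passes is 1. With (7), this gives

$$b(y)+\sum_{\rm short}f_e=a(y)+\sum_{\rm long}f_e/g_e .$$

Integrate over $y$. Use $\ell_e\ge2g_e$ for short links and $\ell_e/g_e\le2g_e$ for long links. We obtain

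$$\int u\le 2\int a+2R_l-2R_s. \tag{9}$$

Since $c_e\ell_e=f_e(g_e+1)(g_e+2)$, inequality (8) also gives

$$\int a\le\sum_{\rm short}c_e\ell_e\nu_e\le5\cdot10^5\,Q. \tag{10}$$

*Step 3: fluctuations of the clocks.* Let $\mathcal G$ be a nonempty set of long links whose intervals contain $y$ and whose tails have level at most $\beta\le D$. We claim that

$$\sum_{e\in\mathcal G}c_e\le\big(36\,\nu([y,\beta])+6\big)\,u(y). \tag{11}$$

Let $Z$ be the number of particles in $[y,\beta]$. During a period $[0,T]$, consider the following counts.

- $S$ is the number of rings of $\mathcal G$, and $S'$ the number of rings of the other long links containing $y$.
- $B$ is the number of these $S+S'$ rings that produce no pass of $y$.
- $A$ is the number of passes of $y$ produced by short links.
- $H$ is the number of particles that enter $[0,\beta]$ from above, or the number of arrivals if $\beta=D$.

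Conservation of particles gives

$$S=\big[H+Z(0)-S'\big]+W,\qquad W=B-A-Z(T).$$

A ring always moves a highest available particle. The configuration above $\beta$ therefore evolves without reference to anything below it, and the clocks of $\mathcal G$ do not affect it. It follows that the bracket is independent of $S$. Thus $S-\mathbb ES=\mathbb E[W-\mathbb EW\mid S]$, and

$$\mathbb E|S-\mathbb ES|\le2\,\mathbb E|W|\le2\nu([y,\beta])+2Tu(y).$$

Let $n$ be the least positive integer with $\sqrt n\ge6\nu([y,\beta])$, and take $T=n/\sum_{\mathcal G}c_e$. Then $S$ is Poisson with mean $n$. By Stirling's inequality,

$$\mathbb E|S-n|=\frac{2n^{n+1}\exp(-n)}{n!}\ge\frac23\sqrt n .$$

Hence $Tu(y)\ge\sqrt n/6$, that is, $\sum_{\mathcal G}c_e\le6\sqrt n\,u(y)$. Since $\sqrt n\le6\nu([y,\beta])+1$, this proves (11).

*Step 4: summation over scales.* Put $\varepsilon=1/30000$, and call a long link *sparse* if $\nu_e\le\varepsilon g_e$. By (8), the other long links contribute at most $Q/\varepsilon$ to $R_l$. We show that

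$$\sum_{\rm sparse}f_eg_e\le\frac14\int u. \tag{12}$$

Assign to each sparse link a dyadic interval $J=(j2^k,(j+1)2^k]\subset I_e$ with $|J|>\ell_e/4$. Then $700<g_e\le2|J|^{1/2}$. Let $\mathcal J$ be the family of intervals that occur. Among the links assigned to $J$, choose one with the highest tail and call its interval $\hat J$. Thus

$$J\subset\hat J,\qquad |\hat J|<4|J|,\qquad \nu(\hat J)\le2\varepsilon|J|^{1/2}. \tag{13}$$

Apply (11) to the links assigned to $J$, with any $y\in J$ and with $\beta$ the top of $\hat J$. This yields

$$\sum_{\rm sparse}f_eg_e\le\sum_{J\in\mathcal J}w_J\inf_Ju,\qquad w_J=\big(72\,\nu(\hat J)+12\big)|J|^{1/2}. \tag{14}$$

Fix $J_0\in\mathcal J$, and consider the members of $\mathcal J$ contained in it.

If $J\ne J_0$ and $\hat J\not\subset J_0$, then $J$ is among the first three or the last three dyadic subintervals of $J_0$ of its size. These intervals and $J_0$ itself have total length at most $7|J_0|$. By (13), they contribute at most $14\varepsilon|J_0|$ to $\sum\nu(\hat J)|J|^{1/2}$.

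The remaining intervals have $\hat J\subset J_0$. A point belongs to $\hat J$ for at most seven intervals $J$ of each size. Their contribution is therefore at most

$$7\,\nu(J_0)\,\frac{|J_0|^{1/2}}{\sqrt2-1}\le34\varepsilon|J_0| .$$

Finally, every member of $\mathcal J$ has $|J|^{1/2}\ge350$. Summing over sizes gives $\sum_{J\subset J_0}|J|^{1/2}\le|J_0|/100$. Altogether,

$$\sum_{J\subset J_0}w_J\le(72\cdot48\,\varepsilon+0.12)\,|J_0|\le|J_0|/4. \tag{15}$$

We conclude by the standard argument for Carleson measures [13, Chapter II]. For $s>0$, the maximal members of $\{J\in\mathcal J:\inf_Ju>s\}$ are disjoint subsets of $\{u>s\}$. By (15), this family has total weight at most $|\{u>s\}|/4$. Integrating over $s$ and using (14) proves (12).

From (12) and (9),

$$R_l\le\frac Q\varepsilon+\frac12\Big(\int a+R_l-R_s\Big).$$

Rearranging and using (10) gives $R\le2Q/\varepsilon+\int a\le6\cdot10^5\,Q$. ∎

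### 3.3. THE RESISTANCE RESULT FOR NETWORK DESIGN

THEOREM 3. *Under assumptions 1 and 2, the following hold.*

(a) *For every $\lambda>0$, we have $V(\lambda/K)\le V^*(\lambda)\le V(\lambda)$.*

(b) *Let $X(c)=\sum\gamma_ec_e$, and let $X_0$ be $t$ times the least price of a path. For every adaptive design with finite $Q$, some single path design has $X-X_0\le2(X(c)-X_0)$ and $G\le2KQ$.*

(c) *Let $X(c)=\sum x(c_e)$, with the same concave nondecreasing function $x$ on every link of $L$ and $x(0)=0$. For every adaptive design with finite $Q$, some single path design has $X\le X(c)$ and $G\le Q$.*

*Proof.* Apply Lemma 1 to a routing that attains (5). It gives a random single path design with $\mathbb EX\le X(c)$ and $\mathbb EG=R(c)\le KQ$. This proves (a). Part (b) follows by applying Markov's inequality to the nonnegative variables $X-X_0$ and $G$.

For (c), let $d(v)$ be the least number of links of $L$ on a path from $v$ to the sink, truncated at its value $D$ at the source. Each $I_e$ is then of the form $(j-1,j]$. Let $C_j$ be the total capacity of the links with that interval.

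The level process is a series of M/M/1 queues with rates $C_j$. Lemma 2 gives $C_j>t$ and $\sum_jt/(C_j-t)\le Q$. Install the capacities $C_j$ on a path that has $D$ links of $L$. Since $x$ is subadditive, this costs at most $X(c)$. ∎

## 4. Networks in which adaptive routing pays

We use Kingman's inequality [8] in the following form. A random walk or Lévy process started at zero, with drift $-\delta<0$ and variance $\sigma^2$ per unit time, has expected supremum at most $\sigma^2/(2\delta)$.

### 4.1. AN EXAMPLE THAT ATTAINS THE CONSTANTS OF THEOREM 1

Let $n=rm$ links leave a hub, each followed by a free link back to the hub. Free links also join the source to the hub and the hub to the sink. One commodity, with traffic $t<1$, must traverse all $n$ links, in any order. Let $X(c)=\sum c_e^\alpha$.

*Fixed designs.* Every routing gives each link the load $t$. For $\kappa>1$, set $\lambda=\alpha\kappa^{\alpha-1}(\kappa-1)^2$. This expression increases with $\kappa$, so $z^\alpha+\lambda/(z-1)$ attains its minimum over $z>1$ at $z=\kappa$. Writing $c_e=tz_e$, we see that every fixed design satisfies

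$$X+\lambda G\ge n\,t^\alpha\Big(\kappa^\alpha+\frac\lambda{\kappa-1}\Big). \tag{16}$$

*An adaptive design.* Give each link capacity 1, and divide the links into $r$ groups of $m$. The policy works in rounds. Each round admits a batch of up to $m$ waiting packets, filled up to $m$ with dummies. In its $i$th round, a batch traverses all links of group $i$. Initially the later groups hold dummy batches.

Within a round, the unfinished pairs (packet, link) form a bipartite graph, initially $r$ disjoint copies of $K_{m,m}$. If its maximum degree is $\Delta$, König's theorem partitions its edges into $\Delta$ matchings. At the start, and after every ring, assign packets to links by one of these matchings, chosen uniformly at random. Each remaining edge then disappears at rate $1/\Delta$.

By a time change, the length $\tau$ of a round is distributed as $\int_0^\infty\Delta(s)\,ds$. Here $\Delta(s)$ is the maximum degree at time $s$ when the edges disappear independently at rate 1. Each of the $2n$ degrees is binomial, with mean $m\exp(-s)$ and fourth central moment at most $4m^2\exp(-s)$. Minkowski's inequality gives

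$$\|\tau-m\|_4\le\int_0^\infty\big(8rm^3\exp(-s)\big)^{1/4}ds=4(8r)^{1/4}m^{3/4}.$$

Fix $r$ and $t$, and let $m\to\infty$. The round lengths are independent of each other and of the arrivals. The number of arrivals in a round has mean $tm+o(m)$ and variance $o(m^2)$. By Kingman's inequality, the mean number left waiting just after an admission is $o(m)$. Arrivals during a round add $t\,\mathbb E\tau^2/(2\mathbb E\tau)=tm/2+o(m)$ to the time average. At most $n$ admitted packets are present at any time. For large $m$, therefore,

$$X=n,\qquad Q\le n(1+1/r). \tag{17}$$

Now let $r\to\infty$ and $t\to1$. For $\kappa=1+1/\varphi_\alpha$, the bracket in (16) equals $\varphi_\alpha(1+\lambda)$, so $V/V^*\to\varphi_\alpha$. For $\kappa=2$ and $q=n(1+1/r)$, inequality (16) shows that $G\le q$ forces $X\ge(2^\alpha-o(1))n$. This completes the proof of Theorem 1. ∎

### 4.2. AN EXAMPLE WITH TWO COMMODITIES

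THEOREM 4. *For every $m$ there is a network with two commodities, all paths permitted, $m$ links of unit linear price and otherwise free links, that has the following property. For all small $\eta>0$, the budget $m(2+\eta)$ buys an adaptive design with $Q\le10/\eta$, whereas every fixed design within this budget has $G\ge m/\eta$. Moreover, Theorem 3(a) fails in this network for every constant smaller than $m/10$.*

*Proof.* Link $i$ goes from $a_i$ to $b_i$. Free links lead from $b_i$ to $a_{i+1}$, from a node $v$ to every $a_i$, and from every $b_i$ to a node $w$. Commodity 1 has traffic 1 from $a_1$ to $b_m$. Commodity 2 has traffic $m$ from $v$ to $w$.

Every routing has $f_i\ge1$ and $\sum f_i\ge2m$. The Cauchy–Schwarz inequality gives $G\ge m/\eta$ within the budget. Minimizing over the capacities also gives

$$V(\lambda)=\min_f\sum_i\big(f_i+2\sqrt{\lambda f_i}\big)\ge2m+2m\sqrt\lambda. \tag{18}$$

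For the adaptive design, take $c_i=2+\eta$ with $\eta\le1$. At each multiple of $1/(1+\eta/2)$, release one waiting packet of commodity 1, if there is one. Released packets have preemptive priority. Packets of commodity 2 wait at $v$ until some $a_i$ holds none of them, and each uses one link.

By Kingman's inequality, the mean number of unreleased packets is at most $1/\eta+1$.

Let $Y(T)$ count the released packets still present. Tracing busy periods back from link $m$ gives times $\tau_0\le\dots\le\tau_m=T$ with

$$Y(T)\le m+1+\tfrac32(T-\tau_0)-\sum_iS_i(\tau_{i-1},\tau_i],$$

where $S_i$ counts rings of link $i$. Round these times to a unit grid. There are only polynomially many choices for each rounded value of $T-\tau_0$. Since $3/8<2(1-\exp(-1/4))$, summing their exponential moments gives $\mathbb E\exp(Y(T)/4)\le C_m$, uniformly in $T$ and $\eta$. As $Y$ increases by at most 2 per unit time, Jensen's inequality yields

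$$\mathbb E\sup_{s\ge0}\big[Y(T-s)-\eta s/4\big]\le3+4\log\sum_{j\ge0}C_m\exp(-\eta j/16)=O_m(\log(2/\eta)). \tag{19}$$

Let $x(T)$ count the packets of commodity 2. While $x>m$, every ring serves a packet. In the last $s$ time units, commodity 1 uses at most $m(Y(T-s)+(1+\eta/2)s+1)$ rings. Let $A(s)$ count the arrivals of commodity 2 in that period, and $S(s)$ all rings. Looking back to the last time at which $x\le m$, we find

$$x(T)\le2m+1+\sup_s\big[A(s)-S(s)+m(1+\tfrac34\eta)s\big]+m\sup_s\big[Y(T-s)-\tfrac14\eta s\big].$$

The first bracket has drift $-m\eta/4$ and variance at most $4m$ per unit time, so its expected supremum is at most $8/\eta$. With (19), we obtain $Q\le9/\eta+O_m(\log(2/\eta))\le10/\eta$ for small $\eta$.

Finally, taking $\eta=\sqrt\lambda$ gives $V^*(K'\lambda)\le2m+(m+10K')\sqrt\lambda$. This is below (18) whenever $K'<m/10$. ∎

### 4.3. A CONSTANT SAVING WITH ALL PATHS PERMITTED

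In the preceding network, delete the links from $b_i$ to $a_{i+1}$. Replace commodity 1 by $m$ commodities, each with traffic $1/2$ from $a_i$ to $b_i$. Give commodity 2 the traffic $m(1/2-\eta)$. As in (18),

$$V(\lambda)\ge m\big(1-\eta+\sqrt{2\lambda}\big).$$

Use unit capacities, give the new commodities preemptive priority, and dispatch commodity 2 as before. The number $Y$ of priority packets is dominated by a sum of $m$ independent stationary M/M/1 queues, each with mean 1. While $x>m$, every ring removes a packet. The same backward argument bounds the mean number of packets present by

$$m+1+2/\eta+m\,\mathbb E\sup_s\big[Y(T-s)/m-\eta s/2\big].$$

Cut the past into intervals of length $\delta$, numbered $j=0,1,\dots$. On each interval, a queue is at most its initial length plus its arrivals. Hence $Y/m\le1+\delta/2+\xi_j$ on interval $j$, where $\xi_j$ is an average of $m$ independent centred variables and $\mathbb E\xi_j^4=O(m^{-2})$. The expected supremum is therefore at most

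$$1+\delta+\sum_{j\ge0}\frac{\mathbb E\xi_j^4}{(\delta/2+\eta\delta j/2)^3}=1+\delta+O_{\delta,\eta}(m^{-2}).$$

Let $m\to\infty$, and then $\delta,\eta\to0$. In the limit, $V/V^*\ge(1+\sqrt{2\lambda})/(1+2\lambda)$. At $\sqrt{2\lambda}=\sqrt2-1$, this equals $(1+\sqrt2)/2$.

## 5. Discussion

Theorem 1 justifies the concave design model even when the network will be operated adaptively. In the penalized problem, any approximation guarantee against fixed designs also holds against all adaptive designs, at the price of a factor $\varphi_\alpha$. This applies, for instance, to the buy-at-bulk algorithms of [4] on undirected networks, since the proof of (4) treats paths only as sets of links. The factor tends to 1 as the economies of scale become stronger.

Theorems 3 and 4 concern the margin of capacity above the mean load. For one commodity that may use all paths, a single path uses this margin as well as any policy, up to constants. A second commodity can pool links that the first must traverse in series, and the gain then grows with the network.

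Two questions remain open. Our value of $K$ is very large, and we have not tried to optimize it. Links in series give $Q=R$, and we know no example that excludes $K=1$. That value would make a single path exactly optimal in the penalized problem, under assumptions 1 and 2, for every concave nondecreasing design cost. Secondly, the example that attains the golden ratio uses prescribed path sets. For linear costs with all paths permitted, we have shown only that the worst ratio lies between $(1+\sqrt2)/2$ and $(1+\sqrt5)/2$.
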